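# An Exact Rank Reduction Approach for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time method that turns any feasible point of a semidefinite program into a low-rank point with the same objective value and no constraint violation. The rank is $O(h+\log^3 n)$, and also $O((1+h)\log n)$, where $h$ is a computable spectral index of the constraints at the given point. Since $h\le 2\sqrt m$ for $m$ constraints, this recovers the order of the Barvinok–Pataki bound up to the additive term. For incoherent constraints with a well-conditioned feasible point, the rank is $O(m/n+\log^3 n)$, while $m/n$ is necessary. The same solution preserves any $M$ further positive semidefinite forms within $1\pm\epsilon$ once the rank also exceeds $O(\epsilon^{-2}\log M)$, as in the So–Ye–Zhang theorem. The index $h$ carries no logarithmic factor because of a dimension-free inequality for Gaussian matrices, which exchanges the Gaussian index with the column index.

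**Keywords:** semidefinite programming, low-rank factorization, logarithmic rank reduction, exact feasibility, Gaussian matrices

## 1 Introduction

This paper concerns low-rank solutions of the linear semidefinite program (SDP)

$$\min_{X\in\mathbb S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\succeq0, \tag{1}$$

where $\mathcal A(X)=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)^\top$. Following Burer and Monteiro [9], large-scale solvers write $X=UU^\top$ with $U\in\mathbb R^{n\times r}$. Their cost depends on how small $r$ can be.

Two classical theorems guide this choice. Barvinok [5] and Pataki [16] showed that rank $\sqrt{2m}$ preserves all constraints exactly. This is also the scale of the generic landscape guarantees in [8, 15]. So, Ye and Zhang [18] showed that rank $O(\epsilon^{-2}\log m)$ suffices if every $A_i$ is positive semidefinite and relative violations of size $\epsilon$ are allowed. Smaller exact bounds are known under structural conditions such as small treewidth [13, 20].

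Neither theorem describes the regime of the solver LoRADS of Han et al. [10]. That solver starts from logarithmic rank, motivated by [18]. However, it accepts indefinite constraints and stops only when they hold to high accuracy. Its analysis also assumes the linear independence constraint qualification (LICQ), which requires $nr\ge m$. This raises the question of whether exactly feasible points satisfying LICQ can be computed near the lower limit $m/n$, far below $\sqrt{2m}$.

We make two contributions. First, we compute such points in polynomial time at rank $O(h+\log^3n)$, where $h$ is the *leverage index* of a given feasible point (Theorem 1). The theorem applies to every feasible SDP, with no randomness or sign condition on the data. For incoherent constraints with a well-conditioned feasible point, it is optimal up to a constant factor as soon as $m\ge n\log^3n$.

Second, we prove a dimension-free bound on the norm of a Gaussian matrix (Theorem 2). Standard matrix concentration, applied to the constraint Jacobian, multiplies $h$ by a logarithm. Theorem 2 avoids this loss.

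The closest earlier work is by Barvinok and Rudelson [6]. For orthonormal $A_i$, they prove that the equations $x^\top A_ix=\operatorname{tr}A_i$ are solvable if $\nu=\|\sum_iA_i^2\|\le c/m$. Applied to $A_i\otimes I_r$, this gives rank $O(1+m\nu)$. Their proof is nonconstructive, and they leave the computation of a solution open. We use the same matrix $\sum_iA_i^2$, remove the factor $m$, replace $\nu$ by the smaller quantity $h$, and give an algorithm. This matrix also underlies the volumetric barrier for SDP [1]. Combining exact constraints with concentration parallels Bansal's rounding theorem for linear programs [4]. The proof of Theorem 2 is in the spirit of the chaining arguments of Latała [12] and van Handel [21].

Section 2 states the main theorem and the algorithm, and Section 3 analyzes the algorithm. Section 4 handles directions of large leverage. Section 5 gives applications and lower bounds, and Section 6 concludes. All proofs are in Appendix A.

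**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Spaces of matrices carry the Frobenius inner product. For a random matrix, $[Z]_p=(\mathbb E\|Z\|^p)^{1/p}$. The letters $g,\gamma,G$ denote standard Gaussian vectors or matrices. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. A subspace and its orthogonal projector share a name.

## 2 The Leverage Index and the Rounding Approach

### 2.1 The Leverage Index and the Main Theorem

For a subspace $\mathcal L$ of symmetric matrices with orthonormal basis $(Y_i)$, put $\Lambda(\mathcal L)=\sum_iY_i^2$. This matrix does not depend on the basis. It has trace $\dim\mathcal L$ and increases with $\mathcal L$ in the semidefinite order.

**Definition 1.** Let $X_0=RR^\top$ with $R$ of full column rank, and let $\mathcal L=\operatorname{span}\{R^\top A_iR\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda(\mathcal L)$, followed by zeros. The *leverage index* is

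$$h(X_0)=\min_{j\ge0}\,(j+\lambda_{j+1}).$$

Since $\lambda_{j+1}\le m/(j+1)$, we always have $h(X_0)\le\min\{\lambda_1,2\sqrt m\}$.

**Theorem 1.** There is an absolute constant $K$ with the following property. Let $X_0$ be feasible for (1), let $h=h(X_0)$, and let

$$r\ge K\min\{h+\log^3(2n),\ (1+h)\log(2n)\}. \tag{2}$$

A randomized algorithm generates $U^0,U^1,\ldots\in\mathbb R^{n\times r}$, each in polynomial time, such that the following hold together with probability at least $0.9$.

1. $\|\mathcal A(U^jU^{j\top})-b\|\le2^{1-j}\|\mathcal A\|\|X_0\|$, and $U^j$ converges to a matrix $U$ with
$$\mathcal A(UU^\top)=b,\qquad\langle C,UU^\top\rangle=\langle C,X_0\rangle .$$
2. If $X_0\succ0$ and the $A_i$ are linearly independent, then $A_1U,\dots,A_mU$ are linearly independent. That is, LICQ holds at $U$.
3. If $B_1,\dots,B_M\succeq0$ and $\epsilon\in(0,1)$ are fixed in advance and $r\ge K\epsilon^{-2}\log(2M)$, then
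$$|\langle B_l,UU^\top-X_0\rangle|\le\epsilon\langle B_l,X_0\rangle\quad\text{for all }l.$$

Time is counted in real arithmetic, with eigendecomposition and Gaussian sampling as primitives. The point $X_0$ may be singular.

### 2.2 The Normal Form and the Algorithm

Section 4 reduces Theorem 1 to a system of equations in $V\in\mathbb R^{d\times r}$:

$$q_i(V):=\frac1{2\sqrt r}\langle H_i,VV^\top-rI\rangle+\langle a_i,V\rangle=0,\qquad i=1,\dots,\bar m. \tag{3}$$

Here $H_i\in\mathbb S^d$, each $a_i$ vanishes outside its first $k$ columns, and

$$\langle H_i,H_j\rangle+\langle a_i,a_j\rangle=\mathbf 1_{i=j}.$$

Define linear maps of $y\in\mathbb R^{\bar m}$ by

$$H(y)=\frac1{\sqrt r}\sum_iy_iH_i,\qquad ay=\sum_iy_ia_i,\qquad J_0(V)y=H(y)V,$$

and put $J(V)=J_0(V)+a$. Then $\|a\|\le1$ and $r\|H(y)\|_F^2\le\|y\|^2$. Since $q$ is quadratic,

$$q(V)-q(V')=\tfrac12\big(J(V)+J(V')\big)^\top(V-V'). \tag{4}$$

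The gradient of the penalty $\frac12\|q(V)\|^2$ is $J(V)q(V)$. The *row covariance* of a random $W\in\mathbb R^{d\times r}$ is

$$\Sigma(W)=r^{-1}\mathbb E(W-\mathbb EW)(W-\mathbb EW)^\top .$$

Fix an integer $N\ge\max\{dr,\bar m,N_0\}$, where $N_0$ is a large absolute constant.

> **Algorithm 1 (whitened gradient rounding).**
>
> Let $\Phi_0$ be the identity map on $\mathbb R^{d\times r}$, and let $T=\lceil\log_2(2N)\rceil$.
>
> **Phase I.** For $t=0,\dots,T-1$:
> 1. Define $\Psi_t=\Phi_t-J(\Phi_t)\,q(\Phi_t)$.
> 2. Evaluate $\Psi_t$ at $N^{10}$ fresh Gaussian matrices. Let $\hat\mu$ and $\hat\Sigma$ be the empirical mean and row covariance. Stop with failure if $\hat\Sigma$ is singular.
> 3. Define $\Phi_{t+1}=\hat\Sigma^{-1/2}(\Psi_t-\hat\mu)$.
>
> **Phase II.** Draw a fresh $G$, set $V^0=\Phi_T(G)$, and iterate $V^{j+1}=V^j-J(V^j)q(V^j)$.

One evaluation of $\Phi_t$ takes $t$ gradient steps and $t$ stored affine maps.

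### 2.3 The Role of Whitening

A Gaussian matrix satisfies (3) on average, but its residual has norm about $\sqrt{\bar m}$. This is too large for a local Newton argument. We therefore track the Lipschitz constant of the residual as a function of the Gaussian seed. A gradient step halves this constant, and whitening returns the mean residual to nearly zero. A centered function with a tiny Lipschitz constant is itself tiny, so after $O(\log N)$ rounds a local argument applies.

## 3 Convergence Analysis of the Rounding Approach

### 3.1 Conditioning of the Jacobian

The analysis needs $J(G)$ to be nearly an isometry. Its random part $J_0(G)y=H(y)G$ is bilinear in $(G,y)$. The next theorem lets us put the Gaussian in the $y$ argument, where the norm is easier to bound.

**Theorem 2.** Let $Z(g)$ be a real matrix depending linearly on $g$. For a vector $y$, let $\check Z(y)$ be the linear map $g\mapsto Z(g)y$. Then for all $p\ge1$,

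$$[Z(g)]_p\lesssim\max_{\|y\|\le1}\|\check Z(y)\|_F+[\check Z(\gamma)]_p .$$

The general chaos bound of [11] has a chaining functional in place of the last term. Estimating that functional by the Gaussian mean loses a logarithmic factor.

We now impose a condition on the rank. Put

$$w=\mathbb E\Big\|\sum_i\gamma_iH_i\Big\|,\qquad s=\max_{\|y\|\le1}\Big\|\sum_iy_iH_i\Big\|\le1 .$$

**Assumption 1.** $w^2+k+s^2\log N\le\delta^2r$, where $\delta>0$ is a sufficiently small absolute constant.

In the analysis of Algorithm 1, hidden constants do not depend on $\delta$ or $N_0$. We choose $\delta$ first and $N_0$ afterwards.

**Lemma 1.** Suppose Assumption 1 holds, and let $p=100\log N$. Then $\|H(y)\|\le\delta\|y\|$ for every $y$, and $\|\sum_iH_i^2\|\lesssim\delta^2r$. Moreover, if $y(G)\in\mathbb R^{\bar m}$ and $W(G)\in\mathbb R^{d\times r}$ are centered and $\theta$-Lipschitz, then

$$[H(y)]_p\lesssim\delta\theta,\qquad[a^\top J_0(W)]_p\lesssim\delta\theta,$$

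$$\big[J_0(W)^\top J_0(W)-\mathbb EJ_0(W)^\top J_0(W)\big]_p\lesssim\delta\theta^2 .$$

### 3.2 Convergence and Convergence Rate

The next lemma is the invariant of Phase I. Put $\theta_t=2^{1-t}$.

**Lemma 2.** Suppose Assumption 1 holds. With probability $1-O(1/N)$ over Phase I, the following is true for every $t\le T$. There are a closed set $\Omega_t$ with $\mathbb P(G\notin\Omega_t)\le4(t+1)N^{-100}$ and a map $W_t$, equal to $\Phi_t$ on $\Omega_t$, such that:

- (i) $W_t$ is globally $(13-6\theta_t)$-Lipschitz, $\|\mathbb EW_t\|_F\le N^{-2}$, and $\|\Sigma(W_t)-I\|\le N^{-2}$;
- (ii) $q\circ W_t$ is $\theta_t$-Lipschitz on $\Omega_t$.

The expectations are over $G$, with the samples of Phase I fixed.

**Theorem 3.** Suppose Assumption 1 holds. With probability at least $0.99$, Algorithm 1 satisfies $\|q(V^j)\|\le2^{-j}$ for all $j$, and $V^j$ converges to a solution $V^\star$ of (3) with

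$$\|V^\star-V^0\|_F\le4,\qquad\sigma_{\min}(J(V^\star))\ge\tfrac12 .$$

## 4 An Enhanced Approach

With $k=0$, Theorem 3 gives a rank governed by $\lambda_1$. A single direction can make $\lambda_1$ as large as $m/2$, for example when all off-diagonal entries in one row are prescribed. We therefore freeze a few rows of the factor.

Freezing rows adds constraints, which can raise the leverage elsewhere. The next proposition shows that this process stops quickly. Write $\mathbb S(\mathcal T)$ for the symmetric matrices with range in a subspace $\mathcal T$.

**Proposition 1.** Let $\mathcal L$ have leverage index $h$. One can compute in polynomial time a subspace $\mathcal T$ of dimension $k\le2h$ such that

$$u^\top\Lambda\big(\mathcal L+\mathbb S(\mathcal T)\big)u\le3h\quad\text{for all unit }u\perp\mathcal T .$$

Use coordinates adapted to $\mathcal T\oplus\mathcal T^\perp$, and let $d=\dim\mathcal T^\perp$. The orthogonal complement of $\mathbb S(\mathcal T)$ in $\mathcal L+\mathbb S(\mathcal T)$ has a basis

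$$Y_i=\begin{pmatrix}0&L_i^\top\\L_i&H_i\end{pmatrix}.$$

By simultaneous diagonalization, choose it orthonormal for the form $\|H\|_F^2+\|L\|_F^2$ and orthogonal for the Frobenius form. Then $1\le\|Y_i\|_F^2\le2$, so Proposition 1 gives

$$\Big\|\sum_iH_i^2\Big\|\le6h. \tag{5}$$

Set

$$a_i=[L_i\ \ 0],\qquad\hat U(V)=\begin{pmatrix}[I_k\ \ 0]\\V/\sqrt r\end{pmatrix}.$$

The upper left block of $\hat U\hat U^\top-I$ vanishes, and

$$\langle Y_i,\hat U\hat U^\top-I\rangle=2q_i(V)/\sqrt r. \tag{6}$$

Thus every solution of (3) gives a feasible factor $U=R\hat U(V)$. The algorithm of Theorem 1 appends $C$ to the constraint matrices, performs this reduction, and runs Algorithm 1.

## 5 Applications

### 5.1 Incoherent Constraints and Prescribed Entries

**Corollary 1.** Suppose (1) has a given feasible point $X_0\succ0$ with condition number $\kappa$. Then $h(X_0)\le\kappa^2h(I)$. Exactly feasible factors of the following ranks can be computed, in the sense of Theorem 1.

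1. If the $A_i$ are mutually orthogonal and $\|A_i\|^2\le\mu\|A_i\|_F^2/n$, the rank is
$$O(\kappa^2\mu m/n+\log^3(2n)).$$
2. If the constraints prescribe the diagonal and the entries on a graph of maximum degree $\Delta$, the rank is
$$O(\kappa^2(\Delta+\log(2n))).$$

In the first case, for bounded $\kappa$ and $\mu$, the factor has $O(m+n\log^3n)$ entries. The Barvinok–Pataki bound allows $n\sqrt{2m}$ entries.

### 5.2 Lower Bounds

**Proposition 2.**

1. If the $A_i$ are linearly independent, then for almost every $X_0\succ0$, every feasible point for $b=\mathcal A(X_0)$ has rank at least $m/n$.
2. For each $1\le\ell\le n$ there is an instance with $h(I)=(\ell+1)/2$ in which $I$ is feasible and every feasible point has rank at least $\ell$.

So the linear dependence on $h$ in (2) cannot be improved. For bounded $\kappa$ and $\mu$, Corollary 1 has the optimal order for every incoherent constraint map with $m\ge n\log^3n$, and for every regular graph of degree at least $\log n$.

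## 6 Conclusion

Every feasible point of an SDP can be rounded in polynomial time to rank $O(h+\log^3n)$, preserving the constraints and the objective exactly and other positive semidefinite forms approximately. For constraints of bounded leverage, logarithmic rank is therefore enough for exact feasibility.

The result has three limits. The algorithm needs a feasible point as input, and its sample size makes it a complexity result rather than a practical solver. The theorem does not assert that $h$ is small at an optimal point, or that the LoRADS iteration finds these factors. Finally, we do not claim that the additive logarithmic term is needed for the equality constraints.

## A Complete Theoretical Analysis

### A.1 Known Results Used

We use Gaussian concentration and the Gaussian Poincaré inequality [7]. We also use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Three further facts are needed.

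**(F1) Maurey–Pisier inequality [17].** Let $f$ be a locally Lipschitz map into a finite-dimensional seminormed space, with derivative of polynomial growth. Let $G'$ be an independent copy of $G$. Then

$$[f(G)-\mathbb Ef(G)]_p\le\tfrac\pi2[Df(G)G']_p .$$

Also, by Jensen's inequality, $[MG']_p\le\|M\|[\gamma]_p$ for any matrix $M$ and any seminorm on its target space.

**(F2) Gaussian series.** Let $X=\sum_i\gamma_iH_i$ with $H_i\in\mathbb S^d$. Put $\sigma^2=\|\sum_iH_i^2\|$ and $v=\max_{\|y\|\le1}\|\sum_iy_iH_i\|_F$. Then [2, (1.2) and (1.11)]

$$\mathbb E\|X\|\lesssim\min\{\sigma\sqrt{\log(2d)},\ \sigma+v\log^{3/2}(2d)\}.$$

If the entries on and above the diagonal are independent with variances at most one, then $\mathbb E\|X\|\lesssim\sigma+\sqrt{\log(2d)}$ [3].

**(F3) Ellipsoid theorem.** Let $\|\cdot\|_\circ$ be a seminorm on a Euclidean space. There are sets $\mathcal N_l$ with $|\mathcal N_l|\le2^{2^l}$ such that every $y$ in the Euclidean unit ball satisfies

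$$\sum_{l\ge0}2^l\min_{z\in\mathcal N_l}\|y-z\|_\circ^2\lesssim(\mathbb E\|\gamma\|_\circ)^2 .$$

This is Talagrand's bound $\gamma_{2,2}\lesssim\sup_l2^{l/2}e_l$ for $2$-convex unit balls [19, Section 4.1], where $e_l$ are the entropy numbers, combined with the dual Sudakov inequality [14, Section 3.3].

### A.2 Proof of Theorem 2

Define matrices $P(y)$ and $Q(u)$ by

$$u^\top Z(g)y=\langle g,P(y)u\rangle=\langle g,Q(u)y\rangle ,$$

so that $P(y)=\check Z(y)^\top$. Put

$$\alpha=\max_{\|y\|\le1}\|P(y)\|_F,\qquad\beta=\max_{\|u\|\le1}\|Q(u)\|_F,\qquad\omega=\mathbb E\|P(\gamma)\|.$$

Since $\|Q(u)\|_F^2=\mathbb E\|P(\gamma)u\|^2$, equivalence of Gaussian moments gives $\beta\lesssim\omega$. Also $\|P(y)\|\le\beta\|y\|$.

The function $\|Z(g)\|$ is Lipschitz with constant $\tau=\max_{\|y\|\le1}\|P(y)\|$. Conditioning on one coordinate of $\gamma$ shows that $\sqrt p\,\tau\lesssim[P(\gamma)]_p$. By concentration, it suffices to prove

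$$\mathbb E\|Z(g)\|\lesssim\alpha+\omega .$$

For $M\succeq0$, let $\operatorname{top}_l(M)$ be the span of $2^l$ leading eigenvectors, chosen by a fixed rule. It is the whole space if the dimension is at most $2^l$. For $z\perp\operatorname{top}_l(M)$,

$$z^\top Mz\le\lambda_{2^l+1}(M)\|z\|^2\le2^{-l}\operatorname{tr}(M)\|z\|^2. \tag{7}$$

For a subspace $E$ of the $y$-space, define $\Lambda_E\succeq0$ by $u^\top\Lambda_Eu=\|Q(u)E\|_F^2$. Then $\operatorname{tr}\Lambda_E\le\alpha^2\dim E$.

**Step 1: two increasing families of subspaces.** Fix unit vectors $y,u$. Apply (F3) to the seminorm $\|P(\cdot)\|$. It gives $\pi_l\in\mathcal N_l$ such that, with $\pi_{-1}=0$,

$$\epsilon_l:=2^{l/2}\|P(y-\pi_{l-1})\|\qquad\text{satisfies}\qquad\sum_{l\ge0}\epsilon_l^2\lesssim\omega^2 .$$

Start from $E_{-1}=F_{-1}=\{0\}$ and $v_{-1}=0$. At level $l\ge0$, first set

$$F_l=F_{l-1}+\operatorname{top}_l\big(P(\pi_l)^\top P(\pi_l)\big)+\operatorname{top}_l\Big(\sum_{j<l}2^{(l-j)/2}\Lambda_{E_j}\Big).$$

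Next choose $u_l\in F_l\cap F_{l-1}^\perp$ with

$$\|u_l-(F_l-F_{l-1})u\|\le\tfrac18\|(F_l-F_{l-1})u\|+2^{-l-4}.$$

By discretizing direction and length, $u_l$ can be taken from a set of size $\exp(O(\dim F_l+l+1))$ that depends only on $F_l$ and $F_{l-1}$. Put $v_l=v_{l-1}+u_l$ and $\bar u_l=u_l/\|u_l\|$, with $\bar u_l=0$ if $u_l=0$. Finally, put $M_l=E_{l-1}^\perp Q(v_l)^\top Q(v_l)E_{l-1}^\perp$ and

$$E_l=E_{l-1}+\mathbb R\pi_l+\operatorname{top}_l(M_l)+\operatorname{top}_l\Big(\sum_{j\le l}2^{(j-l)/2}Q(\bar u_j)^\top Q(\bar u_j)\Big).$$

Both families have dimension $O(2^l)$ and eventually fill their spaces. Put $v=\sum_lu_l$ and $y_l=(E_l-E_{l-1})y$. By orthogonality,

$$\|u-v\|\le\tfrac14,\qquad\sum_l\|u_l\|^2\le2,\qquad\sum_l\|y_l\|^2=1 .$$

**Step 2: a union bound.** All objects up to level $l$, other than the $y_j$ and $\epsilon_j$, are determined by $(\pi_j,u_j)_{j\le l}$. As $y,u$ vary, this list takes at most $\exp(O(2^l))$ values. The same count therefore holds for the subspaces

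$$D_l=\mathbb R\,P(\pi_{l-1})u_l+Q(u_l)E_l+Q(v_{l-1})E_l,$$

which have dimension $O(2^l)$. Let $\xi=\sup2^{-l/2}\|D_lg\|$, taken over all levels and all these subspaces. Concentration and a union bound give $\mathbb E\xi\lesssim1$.

For each $l$, write $y=\pi_{l-1}+(E_ly-\pi_{l-1})+\sum_{j>l}y_j$. Applying $Q(u_l)$ and summing over $l$ gives

$$P(y)v=\sum_l(\mathrm I_l+\mathrm{II}_l+\mathrm{III}_l),$$

where

$$\mathrm I_l=P(\pi_{l-1})u_l,\qquad\mathrm{II}_l=Q(u_l)(E_ly-\pi_{l-1}),\qquad\mathrm{III}_l=Q(v_{l-1})y_l .$$

All three terms lie in $D_l$. Hence

$$\langle g,P(y)v\rangle\le\xi\sum_l2^{l/2}\big(\|\mathrm I_l\|+\|\mathrm{II}_l\|+\|\mathrm{III}_l\|\big). \tag{8}$$

**Step 3: the first sum.** We have $\mathrm I_0=0$. For $l\ge1$, the vector $u_l$ is orthogonal to $F_{l-1}$. By (7) and Weyl's inequality for the singular values $\sigma_j$,

$$2^{l/2}\|\mathrm I_l\|\le\big(2^{l/2}\sigma_{2^{l-1}}(P(y))+\epsilon_l\big)\|u_l\|.$$

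Since $\sum_{l\ge1}2^l\sigma_{2^{l-1}}(P(y))^2\lesssim\alpha^2$, Cauchy–Schwarz bounds the first sum by $O(\alpha+\omega)$.

**Step 4: the second sum.** Write

$$\mathrm{II}_l=P(y-\pi_{l-1})u_l-\sum_{j>l}Q(u_l)y_j .$$

For $j>l$, the vector $y_j$ is orthogonal to $E_{j-1}$. The last matrix in the definition of $E_{j-1}$ has trace $O(\beta^2)$, so (7) gives

$$2^{l/2}\|Q(\bar u_l)y_j\|\lesssim\beta\,2^{-(j-l)/4}\|y_j\|.$$

By Cauchy–Schwarz and Young's convolution inequality, the second sum is $O(\omega+\beta)$.

**Step 5: the third sum.** Put $c_l=\|Q(v_l)(E_l-E_{l-1})\|_F$. Since $E_l$ contains $\operatorname{top}_l(M_l)$,

$$2^l\lambda_{2^l+1}(M_l)\le\operatorname{tr}(M_lE_l)=c_l^2 .$$

As $y_{l+1}\perp E_l$, this gives $2^{l/2}\|\mathrm{III}_{l+1}\|\le c_l\|y_{l+1}\|$. Also $\mathrm{III}_0=0$. To bound the $c_l$, use

$$c_l\le\|Q(v)(E_l-E_{l-1})\|_F+\sum_{j>l}\|Q(u_j)E_l\|_F .$$

The squares of the first terms sum to $\|Q(v)\|_F^2\lesssim\beta^2$. The term $j=l+1$ is at most $\beta\|u_j\|$. For $j\ge l+2$, the vector $u_j$ is orthogonal to $F_{j-1}$. The last matrix in the definition of $F_{j-1}$ has trace $O(\alpha^22^j)$, so (7) gives

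$$\|Q(u_j)E_l\|_F\lesssim\alpha\,2^{-(j-l)/4}\|u_j\|.$$

Young's inequality now yields $\sum_lc_l^2\lesssim(\alpha+\beta)^2$. The third sum is therefore $O(\alpha+\beta)$.

Insert the three bounds in (8), use $\|u-v\|\le\frac14$, and maximize over $y,u$:

$$\|Z(g)\|\le O(\xi(\alpha+\omega))+\tfrac14\|Z(g)\| .$$

Taking expectations completes the proof. ∎

### A.3 Proof of Lemma 1

Assumption 1 gives $\|H(y)\|\le s\|y\|/\sqrt r\le\delta\|y\|$. By concentration,

$$[H(\gamma)]_p\lesssim(w+s\sqrt p)/\sqrt r\lesssim\delta .$$

Hence $\eta:=r^{-1}\|\sum_iH_i^2\|\le\mathbb E\|H(\gamma)\|^2\lesssim\delta^2$.

We apply Theorem 2 three times.

*First, take $Z=J_0(G)$.* Here $\check Z(y)$ is the map $V\mapsto H(y)V$. Its Frobenius norm is at most $\|y\|$, and its operator norm is $\|H(y)\|$. So $[J(G)]_p\lesssim1$.

*Second, take $Z_2(G)y=(r^{-1/2}H(y)H_iG)_i$.* Then

$$\|\check Z_2(y)\|_F^2=\sum_i\|H(y)H_i\|_F^2\le\eta\|y\|^2,\qquad\|\check Z_2(y)\|\le\sqrt\eta\,\|H(y)\|.$$

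So $[Z_2(G)]_p\lesssim\delta$.

*Third, condition on $G$ and take $Z(G')=J(G)^\top J_0(G')$.* Then $\|\check Z(y)\|\le\|J(G)\|\|H(y)\|$. Since $\|a\|\le1$ and the range of $a$ is supported on $k$ columns,

$$\sum_i\|H(y)a_i\|_F^2\le k\|H(y)\|_F^2\le\delta^2\|y\|^2 .$$

Therefore $\|\check Z(y)\|_F\le(\|Z_2(G)\|+\delta)\|y\|$. Apply Theorem 2 and integrate over $G$ to get $[J(G)^\top J_0(G')]_p\lesssim\delta$. Since $\mathbb EJ(G)=a$, Jensen's inequality and the triangle inequality give

$$[a^\top J_0(G')]_p+[J_0(G)^\top J_0(G')]_p\lesssim\delta. \tag{9}$$

The bounds on $H(y)$ and $a^\top J_0(W)$ now follow from (F1). For the last bound, apply (F1) to $J_0(W)^\top J_0(W)$, and then to $W$ conditionally on $G'$:

$$\begin{aligned}
\big[J_0(W)^\top J_0(W)-\mathbb EJ_0(W)^\top J_0(W)\big]_p&\le\pi\theta\,[J_0(W)^\top J_0(G')]_p\\
&\le\tfrac{\pi^2}2\theta^2\,[J_0(G)^\top J_0(G')]_p .
\end{aligned}$$

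Now use (9). ∎

### A.4 Proof of Lemma 2

By Markov's inequality, each moment bound of Lemma 1 holds pointwise, up to a factor $e$, outside a set of probability $N^{-100}$. For a centered $W$,

$$y^\top\mathbb E[J_0(W)^\top J_0(W)]y=r\operatorname{tr}\big(H(y)^2\Sigma(W)\big). \tag{10}$$

If $W$ satisfies (i), apply Lemma 1 and (10) to $W-\mathbb EW$. By the normalization of (3), outside a set of probability $2N^{-100}$,

$$\|J(W)^\top J(W)-I\|\lesssim\delta. \tag{11}$$

For $t=0$, take $W_0=G$ and $\Omega_0=\{\|J(G)\|\le2\}$. The claims follow from (11) and (4).

Now suppose they hold at stage $t<T$, and condition on the samples drawn so far. Write $W=W_t$ and $\theta=\theta_t$, and note that $\theta\ge1/N$.

**Step 1: the residual is nearly centered.** Let $y$ be a $\theta$-Lipschitz extension of $q\circ W$ from $\Omega_t$. With $\mu=\mathbb EW$,

$$\mathbb Eq_i(W)=\tfrac{\sqrt r}2\langle H_i,\Sigma(W)-I\rangle+\tfrac1{2\sqrt r}\langle H_i,\mu\mu^\top\rangle+\langle a_i,\mu\rangle .$$

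Bessel's inequality and (i) give $\|\mathbb Eq(W)\|\le3N^{-3/2}$.

By (10), $\mathbb E\|J(W)\|_F^2\lesssim\bar m$. So the Poincaré inequality shows that both $q(W)$ and $y$ have total variance $O(N)$. Their difference $D$ vanishes on $\Omega_t$, and hence

$$\|\mathbb ED\|\le\mathbb P(\Omega_t^c)\|\mathbb ED\|+O\big(\sqrt{N\,\mathbb P(\Omega_t^c)}\big).$$

It follows that

$$\|\mathbb Ey\|\le4N^{-3/2}. \tag{12}$$

This is at most $\theta$, so Lemma 1 gives $[H(y)]_p\lesssim\delta\theta$. Let $\Omega'$ be the closed subset of $\Omega_t$ on which (11) holds and $\|H(y)\|\lesssim\delta\theta$. Passing to $\Omega'$ loses probability at most $3N^{-100}$.

**Step 2: the gradient has small row covariance.** Primes will denote values at a second point of $\Omega'$. We have

$$J(W)y-J(W')y'=J(W)(y-y')+H(y')(W-W'). \tag{13}$$

So $J(W)y$ is $2\theta$-Lipschitz on $\Omega'$. Let $\Gamma$ be a $2\theta$-Lipschitz extension. Locally Lipschitz maps that agree on a set have the same derivative almost everywhere on it. Thus $D\Gamma=J(W)Dy+H(y)DW$ almost everywhere on $\Omega'$.

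For a unit $u\in\mathbb R^d$, apply the Poincaré inequality to each $\langle ue_j^\top,\Gamma\rangle$:

$$u^\top\Sigma(\Gamma)u\le\frac{2\theta^2}r\sum_{j=1}^r\mathbb E\|J(W)^\top(ue_j^\top)\|^2+O(\delta^2\theta^2)+4\theta^2\,\mathbb P(G\notin\Omega').$$

The two parts of $J$ satisfy $\sum_j\|a^\top(ue_j^\top)\|^2\le k\le\delta^2r$ and

$$\sum_j\mathbb E\|J_0(W)^\top(ue_j^\top)\|^2=\sum_iu^\top H_i\frac{\mathbb EWW^\top}rH_iu\lesssim\delta^2r .$$

Therefore

$$\|\Sigma(\Gamma)\|\lesssim\delta^2\theta^2. \tag{14}$$

**Step 3: whitening is a small correction.** The map $\widetilde W=W-\Gamma$ equals $\Psi_t$ on $\Omega'$. By (i), (14) and Cauchy–Schwarz, $\|\Sigma(\widetilde W)-I\|\lesssim\delta\theta$.

All $N^{10}$ samples lie in $\Omega'$ with probability $1-O(N^{-2})$. In that case the algorithm computes the empirical moments of $\widetilde W$. This map is $13$-Lipschitz, so its centered entries have bounded fourth moments. Both empirical moments therefore have mean squared Frobenius error $O(N^{-8})$. With probability $1-O(N^{-2})$, both errors are at most $N^{-3}$.

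Condition on these events. Then $S=\hat\Sigma^{-1/2}$ satisfies $\|S-I\|\lesssim\delta\theta$. Define

$$W_{t+1}=S(\widetilde W-\hat\mu).$$

This map equals $\Phi_{t+1}$ on $\Omega'$. Its mean and row covariance are within $O(N^{-3})$ of $0$ and $I$. Its Lipschitz constant is at most

$$(1+O(\delta\theta))(13-4\theta)\le13-3\theta .$$

This proves (i) at stage $t+1$.

**Step 4: the Jacobian barely moves.** The displacement

$$\Xi=W_{t+1}-W=(S-I)W-S\Gamma-S\hat\mu$$

is $O(\theta)$-Lipschitz. It satisfies $\|\Sigma(\Xi)\|\lesssim\delta^2\theta^2$ and $\|\mathbb E\Xi\|_F\le2N^{-2}$. By Lemma 1 and (10), outside a set of probability $N^{-100}$,

$$\|J_0(\Xi)\|\lesssim\sqrt\delta\,\theta. \tag{15}$$

Let $\Omega_{t+1}$ be the subset of $\Omega'$ on which (15) holds.

**Step 5: contraction.** Take two points of $\Omega_{t+1}$ at distance $\rho$. Put $e=y-y'$ and $\bar J=\frac12(J(W)+J(W'))$. Then $\|e\|\le\theta\rho$, and $\bar J^\top(W-W')=e$ by (4).

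Since $\|H(e)\|\le\|H(y)\|+\|H(y')\|\lesssim\delta\theta$,

$$(J(W)-J(W'))e=H(e)(W-W')=O(\delta\theta\rho).$$

Using (11) at both points, we obtain $\bar J^\top J(W)e=e+O(\delta\theta\rho)$. By (13) and the bound on $S$,

$$W_{t+1}-W_{t+1}'=W-W'-J(W)e+O(\delta\theta\rho).$$

Finally, (4) and (15) give

$$\begin{aligned}
q(W_{t+1})-q(W_{t+1}')&=\bar J^\top(W_{t+1}-W_{t+1}')+O(\sqrt\delta\,\theta\rho)\\
&=e-e+O(\sqrt\delta\,\theta\rho).
\end{aligned}$$

For small $\delta$ this has norm at most $\theta\rho/2$, which proves (ii). The sampling failures over all stages have total probability $O(TN^{-2})=O(1/N)$. ∎

### A.5 Proof of Theorem 3

Condition on the event of Lemma 2. The derivations of (11) and (12) also apply at $t=T$. Since $\theta_T\le1/N$, the extension $y$ satisfies

$$\mathbb E\|y\|^2\le16N^{-3}+\bar mN^{-2}=O(1/N).$$

So with probability $1-O(1/N)$ we have $V^0=W_T(G)$, $\|q(V^0)\|\le1$, and (11) at $V^0$. For large $N_0$ the total failure probability is at most $0.01$.

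By Lemma 1, $\|J(V)-J(V')\|\le\delta\|V-V'\|_F$. Hence $\|J^\top J-I\|\lesssim\delta$ throughout the ball of radius $4$ around $V^0$. At a point of this ball with $\|q\|\le1$, the step $\Gamma=Jq$ has norm at most $2\|q\|$. By (4),

$$\|q(V-\Gamma)\|=\big\|(I-J^\top J)q+\tfrac12J_0(\Gamma)^\top\Gamma\big\|\le O(\delta)\|q\|\le\tfrac12\|q\| .$$

By induction $\|q(V^j)\|\le2^{-j}$, and the total length of the steps is at most $4$. The iterates therefore stay in the ball and converge to a zero of $q$, at which $\sigma_{\min}(J)\ge\frac12$. ∎

### A.6 Proof of Proposition 1

Let $j$ attain the minimum defining $h$. If $j=0$, take $\mathcal T=\{0\}$. Otherwise, start with the span of $j$ leading eigenvectors of $\Lambda=\Lambda(\mathcal L)$. While some unit $u\perp\mathcal T$ satisfies

$$u^\top\Lambda(\mathcal L+\mathbb S(\mathcal T))u>\lambda_{j+1}+2j+1,$$

add $u$ to $\mathcal T$. Each test is an eigenvalue computation.

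Suppose $j$ vectors have been added. Then $\dim\mathcal T=2j$, so $\Lambda(\mathcal L+\mathbb S(\mathcal T))-\Lambda$ is positive semidefinite with trace at most $j(2j+1)$. By monotonicity, its quadratic form exceeds $2j+1$ at each of the $j$ orthonormal added vectors. This is a contradiction.

The process therefore stops with $\dim\mathcal T<2j\le2h$. Finally, $\lambda_{j+1}+2j+1\le3h$. ∎

### A.7 Proof of Theorem 1

If $r\ge\operatorname{rank}X_0$, return $[R\ \ 0]$. Otherwise append $C$ to the constraint matrices. This adds at most one orthonormal basis element, so it raises $h$ by at most one.

Perform the reduction of Section 4, and take $N=\max\{n^2,N_0\}$. We have $k\le2(h+1)$, $s\le1$ and $\|\sum_iy_iH_i\|_F\le\|y\|$. By (5) and (F2),

$$w^2\lesssim\min\{(1+h)\log(2n),\ h+\log^3(2n)\}.$$

So (2) implies Assumption 1 when $K$ is large. Put $U^j=R\hat U(V^j)$ and $U=R\hat U(V^\star)$.

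*Part 1.* By (6), the projection of $\hat U\hat U^\top-I$ onto $\mathcal L+\mathbb S(\mathcal T)$ has Frobenius norm at most $2\|q(V)\|$. The constraint residuals and the change in objective depend only on this projection. Theorem 3 gives the claim.

*Part 2.* Suppose $\sum_ic_iA_iU=0$, and put $Y=R^\top(\sum_ic_iA_i)R$. Then $Y\hat U(V^\star)=0$. Write $Y=Y_{\mathcal T}+\sum_iz_iY_i$ with $Y_{\mathcal T}\in\mathbb S(\mathcal T)$. The lower block row of $Y\hat U(V^\star)$ is $J(V^\star)z$, so $z=0$. The upper block row then gives $Y_{\mathcal T}=0$. Since $R$ is invertible and the $A_i$ are independent, $c=0$.

*Part 3.* Condition on the event of Lemma 2. For $B\succeq0$, put $\tau=\langle B,X_0\rangle$ and $\phi(V)=\|B^{1/2}R\hat U(V)\|_F$. This function is $\sqrt{\tau/r}$-Lipschitz. By Lemma 2(i),

$$\mathbb E\phi(W_T)^2=(1+O(N^{-2}))\tau .$$

The Poincaré inequality then gives $|\mathbb E\phi(W_T)-\sqrt\tau|\lesssim\sqrt{\tau/r}$. By concentration and a union bound, with probability at least $0.95$,

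$$|\phi(W_T)-\sqrt\tau|\lesssim\sqrt{\tau\log(2M)/r}$$

for all of $B_1,\dots,B_M$. On the event in the proof of Theorem 3, Phase II changes $\phi$ by at most $4\sqrt{\tau/r}$. Squaring proves the claim for large $K$. The total failure probability is less than $0.1$. ∎

### A.8 Proof of Corollary 1

Scale so that $I\preceq X_0\preceq\kappa I$, and take $R=X_0^{1/2}$. Choose an orthonormal basis $(A_i')$ of the constraint space for which the matrices $RA_i'R$ are also orthogonal. Their Frobenius norms are at least one. Hence

$$\Lambda(\mathcal L)\preceq\sum_iRA_i'X_0A_i'R\preceq\kappa\,R\Big(\sum_iA_i'^2\Big)R .$$

Each eigenvalue is thus at most $\kappa^2$ times the corresponding eigenvalue at $I$. This gives $h(X_0)\le\kappa^2h(I)$.

In case 1, $h(I)\le\sum_i\|A_i\|^2/\|A_i\|_F^2\le\mu m/n$, and Theorem 1 applies.

In case 2, ranks $r\ge n$ are trivial. For $r<n$, use the normal form with $k=0$, $H_i=RA_i'R/\|RA_i'R\|_F$ and $N=\max\{n^2,N_0\}$. The second part of (F1) gives $w\le\kappa\,\mathbb E\|\sum_i\gamma_iA_i'\|$. The latter matrix has independent entries of variance at most one on and above the diagonal, and $\sigma^2=1+\Delta/2$. By (F2), $w^2\lesssim\kappa^2(\Delta+\log(2n))$, and Theorem 3 applies. ∎

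### A.9 Proof of Proposition 2

If $nr<m$, the image of the polynomial map $U\mapsto\mathcal A(UU^\top)$ has measure zero in $\mathbb R^m$. Since $\mathcal A$ is surjective, the preimage of this set has measure zero in $\mathbb S^n$. This proves part 1.

For part 2, require the leading $\ell\times\ell$ block of $X$ to equal $I_\ell$. Every feasible point then has rank at least $\ell$. At $X_0=I$ the leverage matrix is $\frac{\ell+1}2I_\ell\oplus0$, so $h(I)=(\ell+1)/2$. ∎
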